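# ON THE RECOGNITION OF LEAST-ELEMENT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A square matrix $M$ is hidden Z if $MX=Y$ and $r^TX+s^TY>0$ for some Z-matrices $X,Y$ and nonnegative vectors $r,s$. Linear complementarity problems with such a matrix can be solved as linear programs, provided that a solution of these bilinear conditions is known. We show that at most $5n$ linear programs decide whether an arbitrary matrix of order $n$ is hidden Z, and produce $X,Y,r,s$ if it is. For rational data the method runs in polynomial time. Hence every rational linear complementarity problem with a hidden Z-matrix can be processed in polynomial time from its data alone. The method extends to vertical problems having as many variables as complementarity conditions. If one more variable is allowed, the corresponding recognition problem is NP-complete.

## 1. INTRODUCTION

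Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad q+Mx\ge 0,\qquad x^T(q+Mx)=0. \tag{1.1}$$

Let $Z$ denote the square matrices with nonpositive off-diagonal entries. Mangasarian [10] introduced the class $\mathcal C$ of matrices $M$ for which the conditions

$$MX=Y,\qquad r^TX+s^TY>0,\qquad X,Y\in Z,\qquad r,s\ge0 \tag{1.2}$$

can be satisfied. Its members are now called *hidden Z-matrices*. He proved that if $p=r+M^Ts$, then for every $q$ each optimal solution of

$$\text{minimize } p^Tx\quad\text{subject to } x\ge0,\ q+Mx\ge0 \tag{1.3}$$

solves (1.1). Cottle and Pang [2] traced this to the fact that $X^{-1}$ maps the feasible set onto a polyhedron with a least element.

To write down (1.3) one needs a solution of (1.2), and (1.2) is bilinear. Membership in $\mathcal C$ has therefore been established mostly one family at a time. Our starting point is an instance of this in Pang's report [13]. Upper bounds on the variables lead to the matrix

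$$\begin{pmatrix}D&I_n\\-I_n&0\end{pmatrix}. \tag{1.4}$$

Pang showed that when $D\in Z$, this matrix lies in $\mathcal C$ exactly if $D$ is a Minkowski matrix. He also gave an example in which it lies in $\mathcal C$ although $D\notin Z$. This raises the question of how membership can be decided when no sign pattern is visible.

Pang later obtained a linear programming test for those members of $\mathcal C$ whose principal minors are positive [14], [15]; see also [3, Section 3.11]. Further properties and subclasses are studied in [5], [9], and a vertical version in [12]. We know of no earlier polynomial test for the whole class. Nor do we know of a polynomial algorithm for (1.1) that works for every $M\in\mathcal C$ without being supplied with a solution of (1.2).

The obstacle is combinatorial. If (1.2) holds, one can take the $i$th row from either $X$ or $Y$, for each $i$, so as to obtain a Minkowski matrix. Once these $n$ choices are known, $X$ can be found by linear programming. When $M$ has positive principal minors, all $2^n$ ways of choosing succeed. In general a single one may succeed, and it must be found without knowing $X$. We show that the problem splits into irreducible parts, and that in each part nonnegative dependencies among the rows leave at most two candidates to be tested.

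This paper has three aims:

(i) to decide membership in $\mathcal C$, and to solve (1.2), in polynomial time for every rational matrix (Theorem 4.3 and Corollary 4.4);

(ii) to show that the corresponding question is NP-complete when the variables outnumber the complementarity conditions by one (Theorem 5.1);

(iii) to record the answer for the family (1.4) with $D$ arbitrary (Theorem 3.2).

The first is the main result. Section 2 contains the terminology and some classical facts. Section 3 relates the recognition problem to linear programs and least elements, and treats (1.4). The algorithm is presented and justified in Section 4. Section 5 deals with the additional variable.

## 2. NOTATION, DEFINITIONS AND PRELIMINARY RESULTS

Inequalities between vectors are componentwise, and $\mathbf 1$ is a vector of ones. We write $G_k$ for the $k$th row of a matrix $G$, and $G_{UJ}$ for the submatrix with rows $U$ and columns $J$. The class $K$ of *Minkowski matrices* consists of the Z-matrices with positive principal minors. It is closed under transposition and under taking principal submatrices. A block triangular Z-matrix whose diagonal blocks lie in $K$ also lies in $K$.

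**Proposition 2.1** (Fiedler and Pták [8]). *For $W\in Z$ the following are equivalent:* (a) $W\in K$; (b) *$Wz>0$ for some $z\ge0$;* (c) *$W$ is nonsingular and $W^{-1}\ge0$.*

In (b) one may take $z=W^{-1}\mathbf 1>0$. We also use Ville's theorem of the alternative: for any matrix $G$, either $y^TG>0$ for some $y\ge0$, or $Gz\le0$ for some nonzero $z\ge0$, but not both. It follows that

$$W\in Z\setminus K\ \Longrightarrow\ Wz\le0\ \text{ for some nonzero } z\ge0, \tag{2.1}$$

and likewise for $W^T$.

**Lemma 2.2.** *Let $W\in Z$ be nonsingular. If $w^TW\ge0$ or $Ww\ge0$ for some $w>0$, then $W\in K$.*

*Proof.* By transposition we may assume $w^TW\ge0$. If $W\notin K$, take $z$ as in (2.1). Then $w^TWz$ is both nonnegative and nonpositive. Since $w>0$, this forces $Wz=0$, a contradiction. □

Our algorithm merges complementarity conditions, so we need a setting more general than (1.1). A *system* is a matrix $A\in R^{m\times d}$ together with a partition of its row indices into *blocks* $E_1,\dots,E_n$. It is *square* if $d=n$. For $q\in R^m$, a vector $x$ is *feasible* if $q+Ax\ge0$. It is *complementary* if, in addition, every block contains an index $k$ with $(q+Ax)_k=0$.

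Problem (1.1) corresponds to

$$A=\begin{pmatrix}I_n\\M\end{pmatrix},\qquad E_i=\{i,\,n+i\}; \tag{2.2}$$

constant terms in the first $n$ rows can be removed by translating $x$. Larger blocks give the vertical problem of Cottle and Dantzig [1].

For a set $I$ of block indices, put $E(I)=\bigcup_{i\in I}E_i$. For a set $U$ of rows, let $\beta(U)$ be the set of indices of the blocks that meet $U$. A *selection* is a set of rows containing at most one row from each block. It is *complete* if it meets every block.

A matrix $F\in R^{m\times n}$ is a *block Z-matrix* if $F_{kj}\le0$ whenever $k\notin E_j$. For a selection $\tau$, let $F[\tau]$ be the square matrix with rows $\tau$ and columns $\beta(\tau)$, both ordered by block index. If $F$ is a block Z-matrix, then $F[\tau]\in Z$.

**Definition.** A *frame* of the system is a block Z-matrix $F=AX$, with $X\in R^{d\times n}$, such that $y^TF>0$ for some $y\ge0$.

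Thus $M\in\mathcal C$ if and only if the system (2.2) has a frame. The next lemma is a standard fact about Leontief substitution systems [17].

**Lemma 2.3.** *Let $F$ be a block Z-matrix. Then $y^TF>0$ for some $y\ge0$ if and only if $F[\sigma]\in K$ for some complete selection $\sigma$.*

*Proof.* If $F[\sigma]\in K$, let $y$ vanish outside $\sigma$ and put $y_\sigma^T=\mathbf 1^TF[\sigma]^{-1}$.

Conversely, let $y^TF>0$ with $y\ge0$. By Carathéodory's theorem we may assume that the rows in the support $\sigma$ of $y$ are linearly independent, so that $|\sigma|\le n$. Column $j$ can have positive entries only in $E_j$, so $\sigma$ meets every block. Hence $\sigma$ is a complete selection, and Proposition 2.1 applies to $F[\sigma]^T$. □

## 3. CONNECTIONS WITH LINEAR PROGRAMS AND LEAST ELEMENTS

Call $p\in R^d$ a *universal cost vector* if the following holds for every $q$ that admits a feasible vector: the program

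$$\text{minimize } p^Tx\quad\text{subject to } q+Ax\ge0 \tag{3.1}$$

has an optimal solution, and all its optimal solutions are complementary.

The next theorem shows that recognizing frames is the same as deciding whether one objective serves for all $q$. Its substance is due to Mangasarian [10], Cottle and Pang [2], and Cottle and Veinott [4]. We include the short proof in the form needed here. Put

$$C_j=\{x\in R^d:\ A_kx\le0\ \text{ for all } k\notin E_j\}.$$

**Theorem 3.1.** *A system has a universal cost vector if and only if it has a frame. If $F=AX$ is a frame, $y\ge0$ and $y^TF>0$, then $p=A^Ty$ is universal. If the system is also square and (3.1) is feasible, its unique optimal solution is $X\bar z$, where $\bar z$ is the least element of $\{z:q+Fz\ge0\}$.*

*Proof.* Let $F$, $y$ and $p$ be as stated. The columns $x^j$ of $X$ satisfy $x^j\in C_j$ and $p^Tx^j>0$. Since $y$ is dual feasible, (3.1) has an optimal solution whenever it is feasible. If all rows of $E_j$ are slack at a feasible $x$, then $x-\varepsilon x^j$ is feasible and cheaper for small $\varepsilon>0$. Thus $p$ is universal.

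Conversely, let $p$ be universal. Duality for $q=0$ gives $p=A^Ty$ with $y\ge0$. Now let $q$ be the indicator vector of $E_j$. The origin is feasible but not complementary, so some feasible $x$ has $p^Tx<0$. Then $x^j=-x$ lies in $C_j$ and $y^TAx^j>0$. These vectors give a frame.

Finally, let $d=n$, and choose a complete $\sigma$ with $F[\sigma]\in K$. Then $X$ is nonsingular. The set $\{z:q+Fz\ge0\}$ is closed, is closed under componentwise minima, and is bounded below by $-F[\sigma]^{-1}q_\sigma$. It therefore has a least element [13, Theorem 2.2]. The objective $p^TXz=y^TFz$ has positive coefficients, so this element is its only minimizer. □

For the family (1.4), the existence of a frame can be decided by a formula. The proof below elaborates that of [13, Theorem 3.4], and the result is not used later. Let $\bar D$ have diagonal entries $d_{ii}$ and off-diagonal entries $-|d_{ij}|$.

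**Theorem 3.2.** *For any $D\in R^{n\times n}$, the matrix (1.4) belongs to $\mathcal C$ if and only if $\bar D\in K$.*

*Proof.* Write $D=\Delta+P-Q$, where $\Delta$ is diagonal and $P,Q\ge0$ are the positive and negative parts of the off-diagonal portion. Thus $\bar D=\Delta-P-Q$.

Sufficiency. We have

$$\begin{pmatrix}D&I_n\\-I_n&0\end{pmatrix}\begin{pmatrix}I_n&-I_n\\-P&\Delta-Q\end{pmatrix}=\begin{pmatrix}\Delta-Q&-P\\-I_n&I_n\end{pmatrix}.$$

The second factor $X$ and the product are Z-matrices. Take $z>0$ with $\bar Dz>0$. Then $X$ maps $((1+\varepsilon)z,\,z)$ to $(\varepsilon z,\ \bar Dz-\varepsilon Pz)$, which is positive for small $\varepsilon>0$. So $X\in K$, and (1.2) holds with $s=0$ and a suitable $r$.

Necessity. In variables $(x,v)$, block $i$ has the rows $x_i$ and $(Dx+v)_i$, and block $n+i$ has the rows $v_i$ and $-x_i$. Take a frame $F=AX$. By Lemma 2.3 we can scale its columns so that the sum $(\xi,\eta)$ of the columns of $X$ makes some row of every block positive.

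The sign conditions on the rows $\pm x_i$ show that the $x$-parts of columns $j$ and $n+j$ are $a_j$ and $-b_j$ times the $j$th unit vector, with $a_j,b_j\ge0$. Thus $\xi=a-b$.

For $i\ne j$, the sign conditions on $v_i$ and $(Dx+v)_i$ give $v_i\le-P_{ij}a_j$ in column $j$, and $v_i\le-Q_{ij}b_j$ in column $n+j$. They also give $v_i\le0$ in column $i$, and $v_i\le d_{ii}b_i$ in column $n+i$. Summing over the columns,

$$\eta\le\Delta b-Pa-Qb,\qquad\text{and hence}\qquad D\xi+\eta\le\Delta a-Qa-Pb.$$

Put $\mu=\min(a,b)\ge0$. If $a_i\ge b_i$, then $-\xi_i\le0$, so $0<\eta_i\le(\bar D\mu)_i$. If $a_i<b_i$, then $\xi_i<0$, so $0<(D\xi+\eta)_i\le(\bar D\mu)_i$. Therefore $\bar D\mu>0$, and $\bar D\in K$. □

## 4. A POLYNOMIAL RECOGNITION ALGORITHM

All systems in this section are square. If $F=AX$ is a frame, then $F$ has rank $n$ by Lemma 2.3, so $X$ is nonsingular. Consequently *the rows of $F$ satisfy exactly the same linear relations as the rows of $A$*. This is what allows us to reason about a frame that we do not know.

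The *pattern* of $F$ is the set of pairs $(k,j)$ with $k\notin E_j$ and $F_{kj}<0$. Given a set $N$ of pairs $(k,j)$ with $k\notin E_j$, let $G(N)$ be the directed graph on $\{1,\dots,n\}$ that has an arc $i\to j$ whenever $(k,j)\in N$ for some $k\in E_i$. We call $N$ *irreducible* if $G(N)$ is strongly connected. A single node counts as strongly connected.

A selection $\tau$ is *closed* for $F$ if

$$F[\tau]\in K\qquad\text{and}\qquad F_{kj}=0\quad\text{for all }k\in\tau,\ j\notin\beta(\tau).$$

The method has three parts. The first extends a closed selection to a complete one. The second produces at most two candidates when the pattern is known and irreducible. The third reduces the general problem to that case.

Two of the devices have familiar models. Following each of two alternatives to its consequences recalls the algorithm of Even, Itai and Shamir [7] for 2-satisfiability. The contraction in Algorithm II recalls the shrinking of cycles in Edmonds' branching algorithm [6].

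**Algorithm I: Completion of a nonempty selection $\tau$.**

*Step 1.* If $\tau$ is complete, return it. Otherwise put $I=\beta(\tau)$.

*Step 2.* Find numbers $y_k\ge0$ for $k\notin E(I)$, and unrestricted numbers $t_k$ for $k\in\tau$, such that

$$\sum_{k\notin E(I)}y_kA_k+\sum_{k\in\tau}t_kA_k=-\sum_{k\in E(I)}A_k \tag{4.1}$$

and the rows in $\tau\cup U$ are linearly independent, where $U$ is the support of $y$.

*Step 3.* If there is no such solution, or if $U$ is empty or is not a selection, stop without output. Otherwise replace $\tau$ by $\tau\cup U$ and go to Step 1.

When the rows in $\tau$ are independent, the solutions required in Step 2 are the vertices of a pointed polyhedron. Thus Step 2 is one linear program, and it is executed at most $n-1$ times.

**Lemma 4.1.** *Let $F$ be a frame with irreducible pattern, and let $\tau$ be nonempty and closed for $F$. Then Algorithm I returns a complete selection $\sigma$ with $F[\sigma]\in K$.*

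*Proof.* It suffices to show that if $\tau$ is closed and incomplete, then Steps 2 and 3 produce a larger closed selection.

We may replace $A$ by $F$ in (4.1). Since $\tau$ is closed, the equations in the columns outside $I$ read

$$\sum_{k\notin E(I)}y_kF_{kj}=g_j\quad(j\notin I),\qquad\text{where}\quad g_j=-\sum_{k\in E(I)}F_{kj}\ge0. \tag{4.2}$$

Since $F[\tau]$ is nonsingular, the equations in the columns of $I$ merely determine $t$ from $y$. Some arc of the graph leaves $I$, so $g\ne0$.

Take a complete $\sigma_0$ with $F[\sigma_0]\in K$, and put $\rho=\sigma_0\setminus E(I)$. Then $F[\rho]\in K$. Hence $y_\rho^T=g^TF[\rho]^{-1}$, extended by zeros, is a nonnegative solution of (4.2). So Step 2 finds a vertex, and its set $U$ is nonempty.

Put $J=\beta(U)$. For $j\notin I\cup J$, every term on the left of (4.2) is nonpositive, while $g_j\ge0$. Therefore $F_{kj}=0$ for all $k\in U$ and all such $j$.

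The independent rows $\tau\cup U$ thus vanish outside the columns $I\cup J$. This gives $|U|\le|J|$, so $U$ is a selection and $F[\tau\cup U]$ is nonsingular. That matrix is block triangular with diagonal blocks $F[\tau]$ and $F[U]$, so $F[U]$ is nonsingular as well.

Finally, $y_U>0$ and $y_U^TF[U]=g_J^T\ge0$. Lemma 2.2 gives $F[U]\in K$. Hence $\tau\cup U$ is closed. □

It remains to find a selection from which to start.

**Algorithm II: Candidates for a square system and a given set of pairs $N$.**

*Step 0.* If some block is empty, stop without output.

*Step 1.* Find a vertex $w$ of the polytope

$$\{w\ge0:\ w^TA=0,\ \mathbf 1^Tw=1\}.$$

If the polytope is empty, return any one complete selection and stop. Otherwise let $U$ be the support of $w$, and put $J=\beta(U)$.

*Step 2.* If $|U|\ge|J|+2$, stop without output. If $|U|=|J|+1$, then $U$ contains exactly two selections $\tau$ with $\beta(\tau)=J$. Apply Algorithm I to each, return the outputs, and stop.

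*Step 3.* Now $U=\{u_i:i\in J\}$ with $u_i\in E_i$. Let $H$ be the graph on $J$ with an arc $i\to j$ whenever $(u_i,j)\in N$. If $H$ is not strongly connected, choose a nonempty proper subset $T$ of $J$ that no arc of $H$ leaves. Apply Algorithm I to $\{u_i:i\in T\}$, return the output, and stop.

*Step 4 (Contraction).* Let the columns of $Q$ be a basis of $\{x:A_kx=0\text{ for all }k\in U\}$. Form a new system as follows.

- Its matrix $A'$ is $AQ$ with the rows $U$ deleted.
- Its blocks are the $E_i$ with $i\notin J$, and one further block $E_*=E(J)\setminus U$.
- Its set $N'$ contains the pairs $(k,j)\in N$ with $k\notin U$ and $j\notin J$. It also contains $(k,*)$ whenever $k\notin E(J)$ and $(k,j)\in N$ for some $j\in J$.

Apply Algorithm II to this system. For each output $\sigma'$, let $i\in J$ be the index of the original block containing the row that $\sigma'$ takes from $E_*$, and return

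$$\sigma=\sigma'\cup(U\setminus\{u_i\}).$$

Because $w$ is a vertex, the vectors $(A_k,1)$ with $k\in U$ are independent. The linear relations among the rows $U$ are therefore just the multiples of $w_U$. So these rows have rank $|U|-1$, and every proper subset of them is independent. In particular, $A'$ has $n-|J|+1$ columns, and the new system is square.

**Proposition 4.2.** *Algorithm II solves at most $m+2n-2$ linear programs and returns at most two complete selections. If $N$ is irreducible and $F$ is any frame with pattern $N$, then $F[\sigma]\in K$ for at least one returned selection $\sigma$.*

*Proof.* Each contraction deletes at least one row, so Step 1 is executed at most $m$ times. Algorithm I is called at most twice in all. This proves the first assertion.

We prove the second by induction on $m$. Fix $F=AX$ and a complete $\sigma_0$ with $F[\sigma_0]\in K$. No block is empty, so the algorithm reaches Step 1.

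*Case 1: the polytope is empty.* Suppose that a complete selection $\sigma$ has $F[\sigma]\notin K$. By (2.1), $v^TF[\sigma]\le0$ for some nonzero $v\ge0$. Put

$$v_0^T=-v^TF[\sigma]F[\sigma_0]^{-1}\ge0.$$

Then $v^TF[\sigma]+v_0^TF[\sigma_0]=0$. This is a nontrivial nonnegative relation among the rows of $F$, and hence among those of $A$, which is a contradiction. So every complete selection succeeds.

In the remaining cases a vertex $w$ is found. For $j\notin J$, all terms of the equation $\sum_{k\in U}w_kF_{kj}=0$ are nonpositive. Thus

$$F_{kj}=0\qquad(k\in U,\ j\notin J).$$

The matrix $B=F_{UJ}$ consequently has rank $|U|-1$, which gives $|U|\le|J|+1$. Since $w_U>0$ and $w_U^TB=0$, we also have

$$Bz\le0\ \Longrightarrow\ Bz=0. \tag{4.3}$$

*Case 2: $|U|=|J|+1$.* Here $B$ has full column rank. By (4.3), no nonzero $z$ satisfies $Bz\le0$. Ville's theorem and Lemma 2.3, applied to the block Z-matrix $B$, give a selection $\tau\subset U$ with $\beta(\tau)=J$ and $F[\tau]\in K$. It is one of the two selections of Step 2, and it is closed. Lemma 4.1 applies.

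*Case 3: $|U|=|J|$ and $H$ is not strongly connected.* Put $\tau=\{u_i:i\in T\}$. Since $N$ is the pattern of $F$, these rows vanish outside the columns $T$. They form a proper subset of $U$, so they are independent and $F[\tau]$ is nonsingular. For $j\in T$,

$$\sum_{i\in T}w_{u_i}F_{u_ij}=-\sum_{i\in J\setminus T}w_{u_i}F_{u_ij}\ge0.$$

Lemma 2.2 gives $F[\tau]\in K$. So $\tau$ is closed, and Lemma 4.1 applies.

*Case 4: $|U|=|J|$ and $H$ is strongly connected.* Now $B=F[U]$ is a singular Z-matrix. By (2.1) and (4.3), $B\lambda=0$ for some nonzero $\lambda\ge0$. If $\lambda_i=0$, the $i$th equation forces $\lambda_j=0$ for every arc $i\to j$ of $H$. Strong connectivity therefore gives $\lambda>0$.

Let $\Lambda$ be the matrix with $n$ rows whose column $*$ is $\lambda$ extended by zeros, and whose column $j$, for $j\notin J$, is the $j$th unit vector. Since $B$ has rank $|J|-1$, the columns of $\Lambda$ are a basis of

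$$\{z:F_kz=0\text{ for all }k\in U\}.$$

Hence $X\Lambda=QX'$ for some $X'$. Let $F'$ be $F\Lambda$ with its zero rows $U$ deleted, so that $F'=A'X'$.

We check the induction hypothesis for $F'$. It is a block Z-matrix for the new blocks. Its pattern is exactly $N'$, because $\lambda>0$. If $y\ge0$ and $y^TF>0$, then $y^TF\Lambda>0$, so $F'$ is a frame. The deleted rows contribute no arc leaving $J$, so $G(N')$ is obtained from $G(N)$ by shrinking $J$ to one node. Thus $N'$ is irreducible.

By induction, the recursive call returns some $\sigma'$ with $F'[\sigma']\in K$. Let $\sigma=\sigma'\cup(U\setminus\{u_i\})$ be the corresponding complete selection. Choose $\mu>0$ with $F'[\sigma']\mu>0$, and put $z=\Lambda\mu>0$. Then $F_kz>0$ for $k\in\sigma'$ and $F_kz=0$ for $k\in U$. So $F[\sigma]z\ge0$.

To see that $F[\sigma]$ is nonsingular, suppose $F[\sigma]\hat z=0$. Row $u_i$ is a linear combination of the other rows in $U$, so $F_k\hat z=0$ for all $k\in U$. Hence $\hat z=\Lambda\hat\mu$ for some $\hat\mu$ with $F'[\sigma']\hat\mu=0$. This gives $\hat z=0$. Lemma 2.2 now yields $F[\sigma]\in K$. □

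Algorithm II needs the pattern of an unknown frame. This can be supplied, because one may always take the largest pattern that the cones $C_j$ permit.

**Algorithm III: Recognition.**

*Step 1.* Compute

$$N=\{(k,j):\ k\notin E_j\ \text{ and }\ A_kx<0\text{ for some }x\in C_j\}.$$

*Step 2.* Find the strong components $S_1,\dots,S_\ell$ of $G(N)$. Number them so that no arc goes from $S_a$ to $S_b$ when $a<b$. Perform Steps 3 and 4 for each $a=1,\dots,\ell$.

*Step 3.* Compute a basis of the space

$$L_a=\{(A_kx)_{k\in E(S_a)}:\ A_kx=0\text{ for all }k\in E(S_1\cup\dots\cup S_{a-1})\}.$$

If $\dim L_a\ne|S_a|$, report that there is no frame and stop. Otherwise use this basis as the columns of a square system with blocks $E_i$, $i\in S_a$. Apply Algorithm II to it, with the pairs $(k,j)\in N$ for which $k\in E(S_a)$ and $j\in S_a$.

*Step 4.* For each returned selection $\tau$, test the linear inequalities

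$$x^j\in C_j\quad(j\in S_a),\qquad\sum_{j\in S_a}A_kx^j\ge1\quad(k\in\tau). \tag{4.4}$$

If no returned selection passes, report that there is no frame and stop. Otherwise keep one that passes, call it $\tau_a$, and keep its vectors $x^j$.

*Step 5.* Return $X=(x^1,\dots,x^n)$ and $\sigma=\tau_1\cup\dots\cup\tau_\ell$.

Step 1 requires one linear program for each $j$:

$$\text{maximize }\sum_{k\notin E_j}t_k\quad\text{subject to } A_kx+t_k\le0,\ \ 0\le t_k\le1\quad(k\notin E_j).$$

Since $C_j$ is a convex cone, the optimal $t$ is the indicator vector of $\{k:(k,j)\in N\}$. The accompanying vector $\hat x^j\in C_j$ makes all these rows negative at once. Inequalities of the type (4.4), for a selection fixed in advance, already occur in Pang's test [15].

**Theorem 4.3.** *For a square system with $m$ rows and $n$ blocks, Algorithm III either returns $X$ and $\sigma$ such that $AX$ is a frame and $(AX)[\sigma]\in K$, or correctly reports that no frame exists. It solves at most $m+3n$ linear programs. For rational $A$ it runs in time polynomial in the binary length of the input.*

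*Proof.* First observe that if the columns of $X$ satisfy $x^j\in C_j$, then $F=AX$ is a block Z-matrix whose pattern is contained in $N$. In particular,

$$F_{kj}=0\qquad\text{for }k\in E(S_a),\ j\in S_b,\ a<b. \tag{4.5}$$

Suppose the algorithm reaches Step 5. By (4.5), $F[\sigma]$ is block triangular with diagonal blocks $F[\tau_a]$. These lie in $K$ by (4.4) and Proposition 2.1. Hence $F[\sigma]\in K$, and $F$ is a frame.

Conversely, suppose a frame $F=AX$ exists. Add $\varepsilon\hat x^j$ to the $j$th column of $X$, for every $j$. For small $\varepsilon>0$ the inequality $y^TF>0$ is preserved, and the pattern becomes exactly $N$. Assume this has been done, and take a complete $\sigma_0$ with $F[\sigma_0]\in K$.

Fix $a$, and put $P=S_1\cup\dots\cup S_{a-1}$. By (4.5), the rows $E(P)$ of $F$ vanish outside the columns $P$. On those columns they have full column rank, since they contain a principal submatrix of $F[\sigma_0]$. Thus $x=Xz$ is annihilated by the rows $E(P)$ of $A$ exactly when $z_P=0$. Using (4.5) again, we see that $L_a$ is the column space of

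$$F^a=F_{E(S_a)\,S_a}.$$

This block Z-matrix also contains a principal submatrix of $F[\sigma_0]$, of order $|S_a|$. Therefore $\dim L_a=|S_a|$, and $F^a$ is a frame of the system built in Step 3. Its pattern is the set passed to Algorithm II, which is irreducible.

By Proposition 4.2, some returned $\tau$ has $F[\tau]\in K$. Choose $z>0$ with $F[\tau]z\ge\mathbf 1$. The columns of $X$ indexed by $S_a$, multiplied by the numbers $z_j$, then satisfy (4.4). So the algorithm does not stop in Step 3 or Step 4.

Step 1 uses $n$ linear programs. A component with $m_a$ rows and $n_a$ blocks uses at most $m_a+2n_a-2$ in Step 3 and two in Step 4. The total is at most $m+3n$.

It remains to bound the size of the numbers. Algorithms I and II depend on their matrix only through its column space. Every column space that occurs, at any depth of the recursion, has the form

$$\{(A_kx)_{k\in E'}:\ A_kx=0\text{ for all }k\in E''\},$$

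where $A$ is the *original* matrix and $E',E''$ are sets of its rows. We compute a basis of each such space directly from $A$ by Gaussian elimination. All the linear programs then have polynomial length. Each can be solved, at a vertex where required, in polynomial time [16]. □

**Corollary 4.4.** *For a rational matrix $M$ of order $n$, one can decide whether $M\in\mathcal C$, and if so solve (1.2), in polynomial time with at most $5n$ linear programs. If $M\in\mathcal C$ and $q$ is rational, one further linear program either solves $(q,M)$ or shows that it is infeasible.*

*Proof.* Apply Theorem 4.3 to (2.2), where $m=2n$, and put $Y=MX$. Let $y=(r,s)$ vanish outside $\sigma$, with $y_\sigma^T=\mathbf 1^T(AX)[\sigma]^{-1}$. Then $y\ge0$ and $r^TX+s^TY=\mathbf 1^T$. The last assertion follows from Theorem 3.1. □

**Remark 1.** If every square submatrix of $M$ is nonsingular, three linear programs suffice for recognition. Any $n$ rows of (2.2) are then independent, so a vertex in Step 1 of Algorithm II has $|U|=n+1$. If a frame exists, only Case 1 or Case 2 can occur, and the resulting selections are already complete. No pattern is needed, and it remains to test at most two selections by (4.4), taken over all blocks.

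**Remark 2.** When only some of the variables have upper bounds, as contemplated in [13, Section 4], Theorem 3.2 does not apply. The matrix of the problem is still square, so Corollary 4.4 decides whether a universal cost vector exists.

**Example 1.** Let $M=\begin{pmatrix}-1&-1\\1&0\end{pmatrix}$, and denote the rows of $Mx$ by $v_1,v_2$. The relation $x_1+v_1+x_2=0$ leads to Case 2, with candidates $\{x_1,x_2\}$ and $\{v_1,x_2\}$. The second passes the test, with

$$X=\begin{pmatrix}-1&-1\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\-1&-1\end{pmatrix},\qquad r=\begin{pmatrix}0\\1\end{pmatrix},\qquad s=\begin{pmatrix}1\\0\end{pmatrix}.$$

The rows $x_1$ and $v_2$ coincide and lie in different blocks, so neither can have a positive entry in a frame. Thus neither $X$ nor $Y$ can be chosen in $K$. For a direct sum of copies of $M$, exactly one of the $2^n$ complete selections succeeds.

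**Example 2.** Let $M=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$. The relation $x_1+v_2=0$ leads to Case 4. Contraction leaves the single block $\{v_1,x_2\}$, in which $v_1+x_2=0$. The two final candidates are $\{x_1,x_2\}$ and $\{v_1,v_2\}$. Both succeed, with $X=I_2$ and $X=M$ respectively.

## 5. THE EFFECT OF ONE MORE VARIABLE

The arguments of Section 4 depend on there being as many variables as blocks. We now show that this hypothesis cannot be relaxed even by one, unless P = NP. Consider

$$x\ge0,\qquad q+Mx+hu\ge0,\qquad x^T(q+Mx+hu)=0, \tag{5.1}$$

where $h\in R^n$ is given and $u$ is a free scalar variable. This is a system with $n$ blocks of two rows each, and with $d=n+1$.

**Theorem 5.1.** *Given rational $M$ and $h$, it is NP-complete to decide whether (5.1) has a universal cost vector, or equivalently a frame.*

*Proof.* By Lemma 2.3 and Proposition 2.1, a frame exists exactly when (4.4), taken over all blocks, is feasible for some complete selection. So the problem is in NP.

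For hardness, take a formula in conjunctive normal form with nonempty clauses. Introduce a variable $\xi_i$ for each Boolean variable $i$, a variable $t_c$ for each clause $c$, and the variable $u$. Give the literal $i$ the value $\xi_i$, and its negation the value $u-\xi_i$. Let $L_c$ be the sum of the values of the literals in $c$. The blocks are

$$\{\xi_i,\ u-\xi_i\}\quad\text{for each }i,\qquad\{t_c,\ L_c-t_c\}\quad\text{for each }c.$$

This system has the form (5.1) with $x=(\xi,t)$. Let $A$ be its matrix.

Suppose the formula is satisfiable. Let $\zeta$ be the point at which $\xi$ is a satisfying zero-one assignment, $t=0$ and $u=1$. In each block, one entry of $A\zeta$ is zero and the other is positive. Let $\sigma$ consist of the zero rows.

On the subspace $u=0$, the rows in $\sigma$ are the forms $\pm\xi_i$ and $t_c$. Hence $(AX_0)[\sigma]=I_n$ for some $X_0$. Put

$$X=X_0-\theta\,\zeta\mathbf 1^T.$$

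Then $(AX)[\sigma]=I_n$, and all other entries of $AX$ are negative when $\theta$ is large. So $AX$ is a frame. (This use of a known solution goes back to Mangasarian [11].)

Conversely, suppose a universal cost vector exists. Let the constant term be $-1$ in the rows $L_c-t_c$ and zero elsewhere. The point $\xi=\mathbf 1$, $t=0$, $u=2$ is feasible, so a complementary point exists. At that point $L_c\ge1$ for every $c$, so every clause contains a literal of positive value. By complementarity, a literal and its negation cannot both have positive value. Declaring $i$ true exactly when $\xi_i>0$ therefore satisfies the formula. □

Two questions are left open. Our method calls a general linear programming routine, and we do not know whether $\mathcal C$ can be recognized in strongly polynomial time. The method also relies on the blocks being given, as they are in any complementarity problem. We do not know the complexity of deciding whether the rows of a given matrix admit some partition that makes it a square system with a frame.
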